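# THE EXACT COST OF A MISSING ADJOINT IN QUADRATIC OPTIMIZATION OVER COMMON FIXED POINTS OF DEMICONTRACTIVE AND QUASI-NONEXPANSIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $\frac12\langle Ax,x\rangle$ over a common fixed point set when $A$ is strongly positive but not self-adjoint, and only products with $A$ are available. For every uniformly bounded and uniformly strongly positive class of matrices that is closed under orthogonal similarity and direct sums, we determine the infimum of the approximation ratios of randomized methods whose number of products does not depend on the dimension. It equals $1/(1-d^2)$, where $d$ is the relative error of best approximation of the symmetric part of $A$ by polynomials in $A$, uniformly over the class. For the class given by $\langle Ax,x\rangle\ge k\|x\|^2$ and $\|A\|\le\kappa k$, an explicit shift of $A$ lowers the worst-case ratio of the hybrid steepest descent limit from $\kappa^2$ to the optimal value, which is asymptotic to $(\sqrt2-1)\kappa/2$. In Hilbert spaces, under demiclosedness assumptions, we also give a strongly convergent adjoint-free algorithm with growing memory. It finds the true minimizer for all such constraints exactly when $A$ is reductive.

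**Keywords:** Hybrid steepest descent, Quadratic optimization, Demicontractive mapping, Adjoint-free method, Invariant subspace.

## 1. Introduction

Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_K$, and let $\lambda\in[0,1)$. A mapping $T:K\to K$ with $Fix(T)\ne\emptyset$ is *$\lambda$-demicontractive* when $\|Tx-q\|^2\le\|x-q\|^2+\lambda\|x-Tx\|^2$ for all $x\in K$ and $q\in Fix(T)$. An equivalent condition is

$$2\langle x-Tx,x-q\rangle\ge(1-\lambda)\|x-Tx\|^2. \tag{1.1}$$

The case $\lambda=0$ gives the *quasi-nonexpansive* mappings. The fixed point sets of all these mappings are closed and convex. One says that $I-T$ is *demiclosed at the origin* when $u_n\rightharpoonup u$ and $u_n-Tu_n\to0$ imply $Tu=u$.

We consider iterations of the form

$$\begin{cases}z_n=\theta_nx_n+(1-\theta_n)T_1x_n,\\ y_n=\beta_nz_n+(1-\beta_n)T_2z_n,\\ x_{n+1}=P_K(y_n-\alpha_ns_n),\end{cases} \tag{1.2}$$

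where $x_0\in K$ and $s_n$ is a search direction. The following hypotheses are in force whenever (1.2) is used.

**(H1)** $T_1:K\to K$ is $\lambda$-demicontractive, $T_2:K\to K$ is quasi-nonexpansive, $I-T_1$ and $I-T_2$ are demiclosed at the origin, and $\Gamma:=Fix(T_1)\cap Fix(T_2)\ne\emptyset$.

**(H2)** $\alpha_n>0$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\theta_n\in(\lambda,1)$, $\beta_n\in(0,1)$, $\liminf(1-\theta_n)(\theta_n-\lambda)>0$ and $\liminf\beta_n(1-\beta_n)>0$.

Throughout, $A$ is a bounded linear operator on $H$ that is *strongly positive*: $\langle Ax,x\rangle\ge k\|x\|^2$ for some $k>0$. Our problem is

$$\text{minimize } g(x)=\tfrac12\langle Ax,x\rangle\quad\text{subject to } x\in\Gamma. \tag{1.3}$$

We write $S=\frac12(A+A^*)$ and $\|x\|_A=\langle Ax,x\rangle^{1/2}=\|S^{1/2}x\|$.

Minimization over fixed point sets by hybrid steepest descent was developed by Yamada [18] and extended to demicontractive mappings by Maingé [13]. Sow [16] studied (1.2) with gradient directions, and in [16, Theorem 3.3] applied it to (1.3) with $s_n$ a positive multiple of $Ay_n$. Since $\nabla g=S$, this application tacitly requires $A=A^*$, which does not follow from strong positivity in a real space. In general, the limit $q\in\Gamma$ solves the variational inequality

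$$\langle Bq,y-q\rangle\ge0\qquad\forall y\in\Gamma \tag{1.4}$$

with $B=A$, and it can be far from optimal.

**Example 1.1.** Let $H=K=\mathbb R^2$, $\Gamma=\{1\}\times\mathbb R$, $T_1=P_\Gamma$, $T_2=I$ and $A=\begin{pmatrix}1&-t\\t&1\end{pmatrix}$. The minimizer is $(1,0)$, while the solution of (1.4) with $B=A$ is $(1,-t)$. The objective values differ by the factor $1+t^2=(\|A\|/k)^2$.

Taking $s_n=Sy_n$ corrects the limit, but requires products with $A^*$. These are often unavailable when $A$ is given by a simulation or by a directional derivative [2, 10]. We therefore ask: *how well can Problem (1.3) be solved from products with $A$ alone?*

Two lines of work come closest to this question. Perakis [15] bounded the inefficiency of solutions of asymmetric variational inequalities by the degree of asymmetry. Such bounds concern one particular point and do not limit other methods. In transpose-free linear algebra, Lorenz, Schneppe and Tondji [12] solved least squares problems at a rate that deteriorates with the dimension $N$. Very recently, Dereziński, Epperly and Meyer [7] proved that general linear systems require a number of forward products proportional to $N$, and Halikias, Hochstenbach and Townsend [10] established obstructions for least squares and several other problems; see also [4]. For a strongly positive $A$ the system $Ax=b$ is easy, so the difficulty in (1.3) is of a different kind. To our knowledge, the best attainable ratio has not been determined before.

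**Definition 1.1.** A *class* is a nonempty set $\mathcal A$ of real square matrices that is closed under orthogonal similarity and finite direct sums, and whose members satisfy

$$\langle Ax,x\rangle\ge k\|x\|^2,\qquad\|A\|\le L \tag{1.5}$$

with common constants $0<k\le L$. It is *hereditary* if $Q^TAQ\in\mathcal A$ whenever $A\in\mathcal A$ and $Q$ has orthonormal columns. The hereditary class of all matrices satisfying (1.5) is denoted by $\mathcal A_{k,L}$.

**Definition 1.2.** An *$m$-product method* is given a nonempty closed convex set $\Gamma\subset\mathbb R^N$. It asks for $m$ products $Ax$ and returns a point $\hat x\in\Gamma$. Each query and the output are arbitrary Borel functions of the earlier answers and of a random seed. Its *ratio* on a set of matrices is the infimum of the numbers $R$ such that $\mathbb E\,g(\hat x)\le R\min_\Gamma g$ for all those matrices and all $\Gamma$. We let $R(\mathcal A)$ be the infimum of the ratios on $\mathcal A$ over all $m$ and all $m$-product methods.

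In the definition of $R(\mathcal A)$, the number $m$ may be large but may not depend on $N$. Some such restriction is needed, since $N$ products reveal $A$. The method has complete knowledge of $\Gamma$, which strengthens our lower bounds.

For a real polynomial $p$, put

$$e(p,A)=\|I-S^{-1/2}p(A)S^{-1/2}\|=\sup_{\|u\|_A,\|v\|_A\le1}\langle(S-p(A))u,v\rangle,$$

$$d_D(\mathcal A)=\inf_{\deg p\le D}\ \sup_{A\in\mathcal A}e(p,A),\qquad d(\mathcal A)=\inf_Dd_D(\mathcal A).$$

The constant polynomial $p=k$ shows that $d(\mathcal A)\le1-k/L<1$. Our main result, Theorem 3.2, is the identity

$$R(\mathcal A)=\frac1{1-d(\mathcal A)^2}$$

for every class. The limits of (1.2) with $s_n=p(A)y_n$ come arbitrarily close to this ratio. For hereditary classes, a polynomial of degree at most one attains it (Theorem 3.3). We compute this polynomial for $\mathcal A_{k,L}$ (Theorem 3.4), and we identify a setting in which the direction $Ay_n$ of [16] is already optimal (Theorem 3.5). Finally, Theorem 3.6 treats a single operator on a Hilbert space, for methods that work in the span of the vectors they generate.

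## 2. Preliminaries

We first collect the tools used in the proofs.

**Lemma 2.1.** [17] *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-t_n)a_n+t_n\sigma_n$, where $t_n\in(0,1)$, $\sum t_n=\infty$ and $\limsup\sigma_n\le0$. Then $a_n\to0$.*

**Lemma 2.2.** (See [18].) *Let $B$ be linear, with $\langle Bx,x\rangle\ge c\|x\|^2$ and $\|B\|\le M$, where $c>0$. Let $\Gamma$ be nonempty, closed and convex. Then $P_\Gamma(I-cM^{-2}B)$ is a contraction with constant $(1-c^2/M^2)^{1/2}$, and its fixed point is the unique solution of (1.4) in $\Gamma$.*

**Lemma 2.3.** [6, Theorem II.13] *Let $G$ be an $r\times N$ matrix with independent $\mathcal N(0,1/N)$ entries, where $r\le N$, and let $t>0$. With probability at least $1-2e^{-Nt^2/2}$, its $r$ singular values are within $\sqrt{r/N}+t$ of $1$.*

**Remark 2.1.** We use two standard consequences of rotation invariance, both obtained by conditioning on one observation at a time (compare [3, 7]).

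(a) Suppose that a rotation invariant random vector is observed through inner products with adaptively chosen vectors. Conditionally on the observations, its component orthogonal to those vectors is rotation invariant in their orthogonal complement. For a Gaussian vector, this component is Gaussian with the original variance.

(b) Suppose that a Haar distributed orthogonal map $O$ is revealed on a subspace $F$ by adaptive evaluations of $O$ and $O^T$. Conditionally on these, $O$ is a uniformly distributed isometry from $F^\perp$ onto $(OF)^\perp$.

The next lemma adapts the usual convergence argument to a target point that is not known in advance to lie in $\Gamma$. Call $q\in H$ *admissible* for a run of (1.2) if, for every $n$,

$$\begin{aligned}2\langle x_n-T_1x_n,x_n-q\rangle&\ge(1-\lambda)\|x_n-T_1x_n\|^2,\\ 2\langle z_n-T_2z_n,z_n-q\rangle&\ge\|z_n-T_2z_n\|^2,\\ \langle y_n-\alpha_ns_n-x_{n+1},x_{n+1}-q\rangle&\ge0.\end{aligned} \tag{2.1}$$

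Every point of $\Gamma$ is admissible, by (1.1) and the characterization of $P_K$.

**Lemma 2.4.** *Assume (H1) and (H2), and let $q$ be admissible. Suppose that there are $c,M>0$, $\xi\in H$ and $\varepsilon_n\to0$ such that $\|s_n\|\le M\|y_n\|$ and*

$$\langle s_n,y_n-q\rangle\ge c\|y_n-q\|^2+\langle\xi,y_n-q\rangle-\varepsilon_n\|y_n\|.$$

*Suppose also that $\langle\xi,w-q\rangle\ge0$ for every weak cluster point $w$ of $\{y_n\}$ that lies in $\Gamma$. Then $x_n\to q$ and $q\in\Gamma$.*

*Proof.* Put $E_n=\|x_n-q\|^2$, $Y_n=\|y_n-q\|^2$ and $r_n=\|x_n-T_1x_n\|^2+\|z_n-T_2z_n\|^2$. Expanding squares and using (2.1), we find $c_0>0$ such that, for large $n$,

$$Y_n\le E_n-(1-\theta_n)(\theta_n-\lambda)\|x_n-T_1x_n\|^2-\beta_n(1-\beta_n)\|z_n-T_2z_n\|^2\le E_n-c_0r_n.$$

The last inequality of (2.1) gives $E_{n+1}\le\|y_n-\alpha_ns_n-q\|^2$. Also, $2\varepsilon_n\|y_n\|+\alpha_nM^2\|y_n\|^2\le\varepsilon_n'(1+Y_n)$ for some $\varepsilon'_n\to0$. Hence, for large $n$,

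$$E_{n+1}\le(1-c\alpha_n)Y_n+\alpha_n\big(2\langle\xi,q-y_n\rangle+\varepsilon_n'\big). \tag{2.2}$$

Since $2\langle\xi,q-y_n\rangle\le cY_n/2+2\|\xi\|^2/c$, we get $E_{n+1}\le(1-c\alpha_n/2)E_n+C\alpha_n$ for a constant $C$. Thus $\{E_n\}$ and $\{Y_n\}$ are bounded. Once $c\alpha_n\le1/2$, inequality (2.2) yields

$$E_{n+1}\le(1-c\alpha_n)E_n+\alpha_n\sigma_n,\qquad\sigma_n=2\langle\xi,q-y_n\rangle+\varepsilon'_n-\frac{c_0r_n}{2\alpha_n}. \tag{2.3}$$

Suppose that $\sigma_n\ge\delta>0$ along a subsequence. Then $r_n\to0$ along it, and along a further subsequence $x_n$, $z_n$ and $y_n$ have a common weak limit $w$. Demiclosedness gives $w\in\Gamma$, so $\delta\le2\langle\xi,q-w\rangle\le0$, which is impossible. Therefore $\limsup\sigma_n\le0$, and $E_n\to0$ by Lemma 2.1. Now (2.3) forces $r_n\to0$, and demiclosedness gives $q\in\Gamma$. □

## 3. Main Results

We begin by estimating the loss caused by using $p(A)$ in place of the gradient.

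**Lemma 3.1.** *Let $e=e(p,A)<1$ and $B=p(A)$. Then $\langle Bx,x\rangle\ge(1-e)k\|x\|^2$ and $\|B\|\le(1+e)\|A\|$. For every nonempty closed convex set $\Gamma$, the solution $q$ of (1.4) satisfies*

$$g(q)\le\frac1{1-e^2}\min_\Gamma g.$$

*Proof.* The first two bounds follow from $|\langle(S-B)u,v\rangle|\le e\|u\|_A\|v\|_A$. For $y\in\Gamma$, (1.4) gives

$$\langle Sq,q-y\rangle\le\langle(S-B)q,q-y\rangle\le e\|q\|_A\|q-y\|_A.$$

Consequently,

$$\|y\|_A^2\ge\|q\|_A^2-2e\|q\|_A\|q-y\|_A+\|q-y\|_A^2\ge(1-e^2)\|q\|_A^2.\qquad\square$$

**Algorithm 3.1.** **Step 0.** *Fix a real polynomial $p$ and a point $x_0\in K$.*

**Step 1.** *For $n=0,1,\dots$, compute $x_{n+1}$ from (1.2) with $s_n=p(A)y_n$.*

**Theorem 3.1.** *Assume (H1), (H2) and $e(p,A)<1$. Then Algorithm 3.1 converges strongly to the solution $q\in\Gamma$ of (1.4) with $B=p(A)$, and $g(q)\le(1-e(p,A)^2)^{-1}\min_\Gamma g$. Multiplying $p$ by a positive constant does not change the limit.*

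*Proof.* Lemmas 2.2 and 3.1 give the existence of $q$ and the estimate. Lemma 2.4 applies with $\xi=Bq$, $c=(1-e(p,A))k$ and $\varepsilon_n=0$. A positive factor in $p$ can be absorbed into $\alpha_n$. □

Two more lemmas are needed to show that no other method does better. The first is a duality statement in the spirit of the Helson–Szegő theorem [11] and of Arveson's distance formula [1].

**Lemma 3.2.** *Let $\mathcal A$ be a class and $0<t<d_D(\mathcal A)$. There are $A\in\mathcal A$ and vectors $u,v$ such that*

$$\|u\|_A=\|v\|_A=1,\qquad\langle Su,v\rangle\ge t,\qquad\langle A^ju,v\rangle=0\quad(0\le j\le D).$$

*Proof.* Let $W\subset\mathbb R^{D+2}$ consist of the points

$$\big(\langle Su,v\rangle,\langle u,v\rangle,\langle Au,v\rangle,\dots,\langle A^Du,v\rangle\big),\qquad A\in\mathcal A,\quad\|u\|_A,\|v\|_A\le1.$$

This set is symmetric about the origin. It is also convex, because a convex combination of two points, with weights $\tau$ and $1-\tau$, is produced by $A_1\oplus A_2$ and the vectors $\sqrt\tau u_1\oplus\sqrt{1-\tau}u_2$ and $\sqrt\tau v_1\oplus\sqrt{1-\tau}v_2$.

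Write $d_D=d_D(\mathcal A)$, and let $p(z)=\sum_{j=0}^Dp_jz^j$. For $c\ne0$, the support function of $W$ at $(c,-p_0,\dots,-p_D)$ equals $|c|\sup_Ae(p/c,A)\ge cd_D$. For $c=0$ it is nonnegative. By separation, $(d_D,0,\dots,0)\in\overline W$. The origin is a relative interior point of $W$, so $(t,0,\dots,0)\in W$. Normalizing the corresponding vectors $u$ and $v$ proves the lemma. □

The second lemma reduces arbitrary methods to Krylov spaces. Hiding a matrix by a random rotation of a large multiple of it is also the idea behind the lower bounds in [5, 7]. We give a direct argument for our problem.

**Lemma 3.3.** *Let $A$ be an $\ell\times\ell$ member of a class $\mathcal A$, let $b\ne0$, and put $\mathcal K_j=\operatorname{span}\{b,Ab,\dots,A^jb\}$. Define*

$$\mu=\max_{y\ne0}\frac{\langle b,y\rangle^2}{\|y\|_A^2},\qquad\mu_m=\max_{0\ne y\in\mathcal K_m}\frac{\langle b,y\rangle^2}{\|y\|_A^2}.$$

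*Then every $m$-product method has ratio at least $\mu/\mu_m$ on $\mathcal A$, even if $\Gamma$ is restricted to hyperplanes.*

*Proof.* We work in $\mathbb R^{\ell\times M}$ with the Frobenius inner product. The operator $\hat A:X\mapsto AX$ is the direct sum of $M$ copies of $A$. Put $\hat b=be_1^T$ and $\Gamma=\{X:\langle\hat b,X\rangle=1\}$. Let $O$ be Haar distributed among the orthogonal maps that fix $\hat b$, and run the method on $O^T\hat AO\in\mathcal A$. Then $2g(X)=\|OX\|_{\hat A}^2$. Testing with $OX=ye_1^T$ shows that $\min_\Gamma2g\le1/\mu$.

We sample $O$ gradually, using Remark 2.1(b). Let $Z_1,\dots,Z_{m+1}$ be standard Gaussian $\ell\times M$ matrices, independent of each other and of the seed. Let $\mathcal R\subset\mathbb R^M$ be the span of all their rows, and let $\mathcal Z$ be the space of matrices whose rows lie in $\mathcal R$. Note that $\hat A\mathcal Z\subset\mathcal Z$.

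Initially $O$ is known on $F=\mathbb R\hat b$. Let $X_j$ be the $j$th query. If $X_j\notin F$, the image of its normalized component in $F^\perp$ is uniform on the unit sphere of $(OF)^\perp$. We generate this image by projecting $Z_j$ onto $(OF)^\perp$ and normalizing. In every case $OX_j\in OF+\mathbb RZ_j$. Next we sample the answer $O^T(\hat AOX_j)$ from its conditional law, and add the query and the answer to $F$. This adds $OX_j$ and $\hat AOX_j$ to $OF$. By induction, after $j$ answers,

$$OF\subset\mathcal K_je_1^T+\mathcal Z.$$

Treat the output $\hat X$ as one more query, which receives no answer. We obtain $O\hat X\in\mathcal K_me_1^T+\mathcal Z$.

Put $f=P_{\mathcal R}e_1$ and $f'=e_1-f$. Then $O\hat X=yf'^T+X'$ with $y\in\mathcal K_m$ and $X'\in\mathcal Z$. Since $X'f'=0$,

$$2g(\hat X)=\|y\|_A^2\|f'\|^2+\|X'\|_{\hat A}^2.$$

The constraint $\hat X\in\Gamma$ gives

$$1=\langle b,y\rangle\|f'\|^2+\langle b,X'f\rangle\le\sqrt{\mu_m}\,\|y\|_A\|f'\|+\sqrt\mu\,\|f\|\,\|X'\|_{\hat A}.$$

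By the Cauchy–Schwarz inequality, $2g(\hat X)\ge(\mu_m+\mu\|f\|^2)^{-1}$. The law of $\mathcal R$ is rotation invariant, so $\mathbb E\|f\|^2\le\ell(m+1)/M$. By Jensen's inequality, the ratio of the method is at least $\mu/(\mu_m+\mu\ell(m+1)/M)$. Let $M\to\infty$. □

We can now prove the central result.

**Theorem 3.2.** *For every class $\mathcal A$,*

$$R(\mathcal A)=\frac1{1-d(\mathcal A)^2}.$$

*The lower bound remains true when $\Gamma$ is restricted to hyperplanes.*

*Proof.* **Upper bound.** Choose $p$ with $e:=\sup_Ae(p,A)<1$, and let $q$ solve (1.4) with $B=p(A)$. By Lemma 3.1, Lemma 2.2 applies with $c=(1-e)k$ and $M=(1+e)L$. Its contraction constant $\chi<1$ does not depend on $A$ or $N$. Starting from $0$, we perform $j\ge1$ steps of this contraction. They use $j\deg p$ products and give $\hat x\in\Gamma$ with $\|\hat x-q\|\le\chi^j\|q\|$. Hence

$$g(\hat x)\le\frac{(1+\chi^j\sqrt{L/k})^2}{1-e^2}\min_\Gamma g.$$

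Let $j\to\infty$, and then let $e$ tend to $d(\mathcal A)$.

**Lower bound.** Every ratio is at least $1$, so we may assume $d(\mathcal A)>0$. Fix $0<t<d(\mathcal A)$ and integers $m,J\ge1$. Take $A,u,v$ from Lemma 3.2 with $D=Jm$. For $0\le i\le J$, put

$$U_i=\operatorname{span}\{u,Au,\dots,A^{im}u\},\qquad b_i=P_{U_i}Su.$$

The increments $b_{i+1}-b_i$ are mutually orthogonal, and $\|Su\|^2\le L$. Therefore $\|b_{i+1}-b_i\|^2\le L/J$ for some $i<J$. We apply Lemma 3.3 with $b=b_i$, which is nonzero because $\langle b,u\rangle=\langle Su,u\rangle=1$.

We have $\mathcal K_m\subset U_{i+1}$. Thus, for $y\in\mathcal K_m$,

$$|\langle b,y\rangle|=|\langle Su,y\rangle-\langle b_{i+1}-b_i,y\rangle|\le\big(1+\sqrt{L/(kJ)}\big)\|y\|_A.$$

Next, $\langle b,v\rangle=0$ because $v\perp U_J$. The vector $y=u-\langle Su,v\rangle v$ therefore satisfies $\langle b,y\rangle=1$ and $\|y\|_A^2\le1-t^2$. Combining these estimates gives

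$$\frac\mu{\mu_m}\ge\frac1{(1-t^2)\big(1+\sqrt{L/(kJ)}\big)^2}.$$

Let $J\to\infty$ and $t\to d(\mathcal A)$. Since $m$ was arbitrary, the theorem follows. □

For hereditary classes, the problem reduces to $2\times2$ matrices and the lower bound becomes explicit in the dimension.

**Theorem 3.3.** *Let $\mathcal A$ be a hereditary class. Then*

$$d(\mathcal A)=d_1(\mathcal A)=\sup\left\{\frac{|b|}{2\sqrt{ac}}:\begin{pmatrix}a&b\\0&c\end{pmatrix}\in\mathcal A\right\}, \tag{3.1}$$

*and some polynomial of degree at most one attains $d(\mathcal A)$. Moreover, on the $N\times N$ members of $\mathcal A$, where $N\ge2$:*

(i) *every deterministic method with at most $N-2$ products has ratio at least $R(\mathcal A)$;*

(ii) *every randomized method with $m\le N-1$ products has ratio at least*

$$1+\Big(1-\frac m{N-1}\Big)\big(R(\mathcal A)-1\big).$$

*Proof.* A triangular matrix as in (3.1) satisfies $\langle p(A)e_1,e_2\rangle=0$, so $e(p,A)\ge|b|/(2\sqrt{ac})$ for every $p$. Hence the supremum is at most $d(\mathcal A)$, which is at most $d_1(\mathcal A)$.

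Conversely, let $0<t<d_1(\mathcal A)$, and take $A,u,v$ from Lemma 3.2 with $D=1$. The vectors $u/\|u\|$ and $v/\|v\|$ are orthonormal. The compression of $A$ to them is upper triangular, with

$$a=\|u\|^{-2},\qquad c=\|v\|^{-2},\qquad b=\frac{2\langle Su,v\rangle}{\|u\|\|v\|}.$$

Thus $b/(2\sqrt{ac})\ge t$, which proves (3.1). The number $d_1(\mathcal A)$ is the distance from a point to a finite-dimensional subspace, in the normed space of bounded families of matrices indexed by $\mathcal A$. It is therefore attained.

Now fix a triangular member of $\mathcal A$ and put $\sigma=|b|/(2\sqrt{ac})$. For a unit vector $v\perp e_1$ in $\mathbb R^N$, let

$$A_v=ae_1e_1^T+be_1v^T+c(I-e_1e_1^T).$$

This matrix is orthogonally similar to the direct sum of the triangular matrix and $cI_{N-2}$, so it belongs to $\mathcal A$. On $\Gamma=e_1+e_1^\perp$ we have

$$2g(e_1+h)=a+b\langle v,h\rangle+c\|h\|^2,\qquad\min_\Gamma2g=a(1-\sigma^2).$$

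For (i) we use a resisting oracle, as in [14]. Answer the queries as if $b$ were zero, and let $e_1+h$ be the output. Choose a unit vector $v$ orthogonal to $e_1$ and to all the queries, with $b\langle v,h\rangle\ge0$. The answers agree with $A_v$, and $2g(e_1+h)\ge a$.

For (ii), choose $v$ uniformly. A query $x$ reveals at most $\langle v,x\rangle$, so we may assume that the queries are $m$ orthonormal vectors in $e_1^\perp$. Let $P_j$ be the projection onto the span of the first $j$ of them. By Remark 2.1(a), the conditional mean of $v$ at the end is $P_mv$, and

$$\mathbb E\|v-P_{j+1}v\|^2=\Big(1-\frac1{N-1-j}\Big)\mathbb E\|v-P_jv\|^2.$$

Hence $\mathbb E\|P_mv\|^2=m/(N-1)$. Minimizing the conditional expectation over $h$ gives $\mathbb E\,2g(\hat x)\ge a(1-\sigma^2m/(N-1))$.

In both cases, divide by $a(1-\sigma^2)$ and let $\sigma$ tend to $d(\mathcal A)$. □

Our first application concerns the data used in [16], namely the positivity constant and the norm of $A$. Shifts have been used to restore convergence when an adjoint is inexact [8]. Here a shift optimizes the quality of the limit.

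**Theorem 3.4.** *Let $\kappa=L/k>1$, and put*

$$\gamma=\sqrt{\frac{2\kappa}{\kappa+1}},\qquad\omega=\sqrt{2\kappa(\kappa+1)}-\kappa.$$

*Then*

$$R(\mathcal A_{k,L})=\frac{\omega^2}{2\omega-1},$$

*which is asymptotic to $(\sqrt2-1)\kappa/2$ as $\kappa\to\infty$. Moreover, let $A$ be an operator on $H$ satisfying (1.5), and assume (H1) and (H2). Then iteration (1.2) with*

$$s_n=Ay_n+\frac L{\gamma-1}\,y_n \tag{3.2}$$

*converges strongly to a point $q\in\Gamma$ with $g(q)\le\frac{\omega^2}{2\omega-1}\min_\Gamma g$.*

*Proof.* By scaling, take $k=1$ and $L=\kappa$. Put $\nu=\gamma-1>0$ and $p(z)=(\kappa+\nu z)/(\gamma\omega)$. We claim that $e(p,A)\le1-1/\omega$.

Write $u=x+y$ and $v=x-y$, and put $\Delta=\langle Ay,x\rangle-\langle Ax,y\rangle$. Since $\|A\|\le\kappa$,

$$\|x\|_A^2-\nu^2\|y\|_A^2-\nu\Delta=\langle A(x-\nu y),x+\nu y\rangle\le\kappa(\|x\|^2+\nu^2\|y\|^2).$$

Together with $\|y\|\le\|y\|_A$, this gives

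$$\begin{aligned}\langle(\kappa I+\nu A)u,v\rangle&=\kappa\|x\|^2-\kappa\|y\|^2+\nu\|x\|_A^2-\nu\|y\|_A^2+\nu\Delta\\&\ge\gamma\|x\|_A^2-\big(\nu\gamma+\kappa(1+\nu^2)\big)\|y\|_A^2.\end{aligned}$$

The identities $(\kappa+1)\gamma^2=2\kappa$ and $\omega=(\kappa+1)\gamma-\kappa$ show that $\nu\gamma+\kappa(1+\nu^2)=\gamma(2\omega-1)$. Since $\langle Su,v\rangle=\|x\|_A^2-\|y\|_A^2$, we conclude that

$$\langle(S-p(A))u,v\rangle\le\Big(1-\frac1\omega\Big)\big(\|x\|_A^2+\|y\|_A^2\big)=\Big(1-\frac1\omega\Big)\frac{\|u\|_A^2+\|v\|_A^2}2.$$

This proves the claim. The statement about (3.2) now follows from Theorem 3.1.

For the opposite estimate, note that $1<\omega<\kappa$, and consider

$$\begin{pmatrix}\omega&2(\omega-1)\\0&\omega\end{pmatrix}.$$

Its symmetric part has eigenvalues $1$ and $2\omega-1$. Its norm is $\omega-1+\sqrt{(\omega-1)^2+\omega^2}$, which equals $\kappa$ because $(\omega+\kappa)^2=2\kappa(\kappa+1)$. By (3.1) and the claim, $d(\mathcal A_{1,\kappa})=1-1/\omega$. Theorem 3.2 gives the formula for $R$. □

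Next we consider a bound on asymmetry. Say that $A$ has *angle at most $\varphi$*, where $0<\varphi<\pi/2$, if

$$|\langle(A-S)u,v\rangle|\le\tan\varphi\,\|u\|_A\|v\|_A\qquad\forall u,v.$$

This property is preserved when $A$ is replaced by $X^*AX$ with $X$ invertible. Part (i) below is a bound of the type obtained in [15]. The new assertion is part (ii): if the condition number may be large, even a number of products close to the dimension gives almost no improvement.

**Theorem 3.5.** *Let $0<\varphi<\pi/2$.*

(i) *If $A$ has angle at most $\varphi$ and (H1), (H2) hold, then (1.2) with $s_n=Ay_n$ converges strongly to a point $q\in\Gamma$ with $g(q)\le\sec^2\varphi\,\min_\Gamma g$.*

(ii) *For all $\delta,\varepsilon\in(0,1)$ there are $k$, $L$ and $N_0$ with the following property. For $N\ge N_0$, every randomized method with at most $(1-\delta)N$ products has ratio at least $\sec^2\varphi-\varepsilon$ on the $N\times N$ members of $\mathcal A_{k,L}$ of angle at most $\varphi$.*

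*Proof.* (i) The operator $J=S^{-1/2}(A-S)S^{-1/2}$ is skew-adjoint, and $\|J\|\le\tan\varphi$. For $p(z)=z\cos^2\varphi$,

$$e(p,A)^2=\|\sin^2\varphi\,I-\cos^2\varphi\,J\|^2\le\sin^4\varphi+\cos^4\varphi\tan^2\varphi=\sin^2\varphi.$$

Apply Theorem 3.1.

(ii) Since $\delta$ is arbitrary, it suffices to treat $m=\lfloor(1-\delta)N\rfloor$ products in $\mathbb R\times\mathbb R^N$. We divide the proof into three steps.

**Step 1: the instance.** Let $\eta>0$ be small and let $\tau\ge1$ be large in terms of $\delta$ and $\eta$, both independent of $N$. Put $r=\lceil(1-\delta/2)N\rceil$. Let $G\in\mathbb R^{r\times N}$, $\xi\in\mathbb R^N$ and $\zeta\in\mathbb R^r$ have independent $\mathcal N(0,1/N)$ entries. Define

$$C=I+\tau^4G^TG,\qquad w=\xi+\tau G^T\zeta,\qquad a=\frac{\delta/2+\eta}{\sin^2\varphi},\qquad A=\begin{pmatrix}a&2w^T\\0&C\end{pmatrix}.$$

Take $\Gamma=\{1\}\times\mathbb R^N$ and put $W=\langle C^{-1}w,w\rangle$. Then

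$$2g(1,h)=a+2\langle w,h\rangle+\langle Ch,h\rangle,\qquad\min_\Gamma2g=a-W.$$

Given $G$, the vector $w$ is Gaussian with covariance $(I+\tau^2G^TG)/N\le C/N$. If $t_1,\dots,t_N$ are the eigenvalues of $G^TG$, then

$$\mathbb E(W\mid G)=\frac1N\sum_i\frac{1+\tau^2t_i}{1+\tau^4t_i},\qquad\operatorname{Var}(W\mid G)\le\frac2N.$$

By Lemma 2.3, with probability tending to one, $N-r$ of the $t_i$ vanish and the others lie in $[\delta^2/25,9]$. Each of the latter contributes at most $25\delta^{-2}\tau^{-4}+\tau^{-2}$ to the sum. So, for large $\tau$, the event

$$\Omega=\{\|G\|\le3,\ |W-\delta/2|\le\eta\}$$

has probability tending to one as $N\to\infty$.

On $\Omega$ we have $\sigma:=\sqrt{W/a}\le\sin\varphi$. Congruence by $\operatorname{diag}(a^{-1/2},C^{-1/2})$, followed by an orthogonal change of basis, turns $A$ into $\begin{pmatrix}1&2\sigma\\0&1\end{pmatrix}\oplus I$. For this matrix $\|J\|=\sigma/\sqrt{1-\sigma^2}$, so $A$ has angle at most $\varphi$. The same congruence gives $\langle Ax,x\rangle\ge(1-\sin\varphi)\min\{a,1\}\|x\|^2$. Also $\|C\|\le1+9\tau^4$ and $\|w\|^2\le\|C\|W$. Thus (1.5) holds on $\Omega$ with constants independent of $N$.

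**Step 2: what the answers reveal about $w$.** In this step and in the determinant estimate below, we do not condition on $\Omega$. Fix the seed. We may assume that the queries are $(0,q_1),\dots,(0,q_m)$, where the $q_j$ are the orthonormal columns of a matrix $Q$. The answers amount to $Cq_j$ and $\langle w,q_j\rangle$. Put $M=Q^TG^TGQ$, and let $\mathcal F$ be the $\sigma$-algebra generated by $G$ and the answers.

Given $G$, the method observes the inner products of $(\xi,\zeta)$ with the vectors $(q_j,\tau Gq_j)$, whose Gram matrix is $I+\tau^2M$. Let $P$ be the projection onto their span. By Remark 2.1(a), the covariance of $(\xi,\zeta)$ given $\mathcal F$ is $(I-P)/N$. The upper left block of $P$ is $Q(I+\tau^2M)^{-1}Q^T$. Denoting conditional means by bars, we obtain from the law of total variance

$$\mathbb E\|\bar\xi\|^2=\frac1N\mathbb E\operatorname{tr}(I+\tau^2M)^{-1},\qquad\mathbb E\|\bar\zeta\|^2\le1.$$

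The formula for the conditional covariance also gives $\operatorname{Cov}(w\mid\mathcal F)\le C/N$.

The output $(1,h)$ is $\mathcal F$-measurable. It satisfies $2g(1,h)\ge a-\Lambda$, where $\Lambda=\langle w,h\rangle^2/\langle Ch,h\rangle$, with $\Lambda=0$ if $h=0$. Since $C\ge I$ and $\|\tau C^{-1/2}G^T\|\le1/\tau$,

$$\mathbb E\Lambda\le\mathbb E\langle C^{-1}\bar w,\bar w\rangle+\frac1N\le\frac2N\mathbb E\operatorname{tr}(I+\tau^2M)^{-1}+\frac2{\tau^2}+\frac1N. \tag{3.3}$$

**Step 3: few eigenvalues of $M$ are small.** We use the conditioning technique of [3]. Reveal $\xi$, $\zeta$ and the vectors $Gq_i$, $G^TGq_i$ for $i<j$. These determine $q_j$. By Remark 2.1(a), the block of $G$ from $\{q_i:i<j\}^\perp$ to $\{Gq_i:i<j\}^\perp$ is still Gaussian with variance $1/N$. Hence the squared distance from $Gq_j$ to the span of the earlier $Gq_i$ has the law of $\chi^2_{r-j+1}/N$.

The determinant of $M$ is the product of these squared distances. We have $\mathbb E(1/\chi_l^2)=1/(l-2)$, and $r-m-1\ge\delta N/3$ for large $N$. Jensen's inequality gives $-\mathbb E\log\det M\le N\log(3/\delta)$. Moreover, $\mathbb E\operatorname{tr}M\le\mathbb E\operatorname{tr}G^TG\le N$. Put

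$$\psi(\tau)=\sup_{t>0}\frac1{(1+\tau^2t)(t-\log t)}.$$

The function $t-\log t$ is at least $1$ and tends to infinity as $t\to0$. Thus $\psi(\tau)\to0$ as $\tau\to\infty$. Summing over the eigenvalues of $M$, we get

$$\frac1N\mathbb E\operatorname{tr}(I+\tau^2M)^{-1}\le\psi(\tau)\big(1+\log(3/\delta)\big).$$

By (3.3), we can fix $\tau$ so that $\mathbb E\Lambda\le\eta/2$ and $\mathbb P(\Omega)\ge1/2$ for all large $N$, uniformly in the method and the seed. Then $\mathbb E(2g(\hat x)\mid\Omega)\ge a-\eta$, while $\min_\Gamma2g\le a-\delta/2+\eta$ on $\Omega$. The ratio is therefore at least $(a-\eta)/(a-\delta/2+\eta)$, which tends to $\sec^2\varphi$ as $\eta\to0$. □

Theorem 3.2 also applies to classes that are not hereditary.

**Corollary 3.1.** *Let $\Sigma$ be a nonempty compact subset of the open right half-plane, symmetric about the real axis. Let $\mathcal N_\Sigma$ be the class of real normal matrices with spectrum in $\Sigma$. Then*

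$$d(\mathcal N_\Sigma)=\inf_p\max_{z\in\Sigma}\Big|1-\frac{p(z)}{\operatorname{Re}z}\Big|.$$

*In particular, $R(\mathcal N_\Sigma)=1$ if and only if $\Sigma$ has empty interior and connected complement.*

*Proof.* The formula follows from the spectral theorem, since every point of $\Sigma$ is an eigenvalue of some member of the class. By symmetry, allowing complex coefficients does not change the infimum. Thus $d(\mathcal N_\Sigma)=0$ exactly when $\bar z$ is a uniform limit of polynomials on $\Sigma$. By the Stone–Weierstrass theorem, this means that the polynomials are dense in $C(\Sigma)$. Lavrentiev's theorem [9] states that this density holds exactly when $\Sigma$ has empty interior and connected complement. □

Algorithm 3.1 requires the choice of a polynomial. Our last algorithm needs no prior information on $A$, but it stores a growing list of vectors.

**Algorithm 3.2.** **Step 0.** *Fix $x_0\in K$ and start with an empty orthonormal list $(f_i)$. Repeat Steps 1 and 2 for $n=0,1,\dots$.*

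**Step 1.** *Compute $z_n$ and $y_n$ from (1.2). Extend the list by the Gram–Schmidt process with the vectors $x_n$, $T_1x_n$ and $T_2z_n$. Extend it also with $Af_i$ for the first index $i$ not yet used in this way, if there is one. Compute and store $Af_i$ for each new $f_i$.*

**Step 2.** *Compute $x_{n+1}$ from (1.2) with*

$$s_n=\frac12\sum_i\big(\langle Ay_n,f_i\rangle+\langle Af_i,y_n\rangle\big)f_i.$$

Since $y_n$ lies in the span of the list, each iteration needs at most four new products with $A$.

Call an iteration a *span method* if, whenever $K=H$, its iterates stay in every closed subspace that contains $x_0$ and is mapped into itself by $A$, $T_1$ and $T_2$. Algorithms 3.1 and 3.2 are span methods. Define

$$\rho(A)=\sup\Big\{\frac{g(P_Vx)}{g(x)}:\ x\ne0,\ V\text{ a closed subspace with }AV\subset V\Big\}.$$

Recall that $A$ is *reductive* if each of its closed invariant subspaces is also invariant under $A^*$. Self-adjoint operators and normal matrices are examples.

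**Theorem 3.6.** *Let $A$ be a strongly positive bounded linear operator on $H$.*

(i) *Under (H1) and (H2), Algorithm 3.2 converges strongly to a point $q\in\Gamma$ with $g(q)\le\rho(A)\min_\Gamma g$.*

(ii) *No span method that converges to a point of $\Gamma$ for all data satisfying (H1) can guarantee a smaller factor for this $A$.*

(iii) *$\rho(A)\le(1-e(p,A)^2)^{-1}$ whenever $e(p,A)<1$. In particular, $\rho(A)\le R(\mathcal A)$ for every class $\mathcal A$ containing $A$.*

(iv) *$\rho(A)=1$ if and only if $A$ is reductive.*

*Proof.* (i) Let $V_n$ be the span of the list in Step 2, so that $s_n=P_{V_n}Sy_n$. Let $V$ be the closure of $\bigcup V_n$. Every $Af_i$ eventually enters the span, so $AV\subset V$. Let $q$ minimize $g$ on the closed convex set $\Gamma'=\overline{P_V\Gamma}\subset V$.

The first argument of each inner product in (2.1) belongs to $V$. These inequalities therefore pass from the points of $\Gamma$ to their projections onto $V$, and by continuity to $\Gamma'$. So $q$ is admissible. Since $y_n\in V_n$,

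$$\begin{aligned}\langle s_n,y_n-q\rangle&=\langle Sy_n,y_n-P_{V_n}q\rangle\\&\ge k\|y_n-q\|^2+\langle Sq,y_n-q\rangle-\|A\|\,\|q-P_{V_n}q\|\,\|y_n\|,\end{aligned}$$

and $P_{V_n}q\to q$. If $w\in\Gamma$ is a weak cluster point of $\{y_n\}$, then $w\in\Gamma\cap V\subset\Gamma'$. Hence $\langle Sq,w-q\rangle\ge0$ by the optimality of $q$. Lemma 2.4, with $\xi=Sq$, shows that $x_n\to q$ and $q\in\Gamma$. If $x^*$ solves (1.3), then

$$g(q)\le g(P_Vx^*)\le\rho(A)g(x^*).$$

(ii) Let $V$ be a closed invariant subspace, and let $x$ satisfy $u:=P_Vx\ne0$. Take $K=H$, $\Gamma=u+V^\perp$, $T_1=P_\Gamma$, $T_2=I$ and $x_0=0$. Since $T_1V=\{u\}$, the iterates stay in $V$, and their limit lies in $\Gamma\cap V=\{u\}$. As $x\in\Gamma$, the factor is at least $g(P_Vx)/g(x)$.

(iii) In the setting of (ii), $p(A)u\in V$. Thus $u$ solves (1.4) with $B=p(A)$, and Lemma 3.1 gives $g(u)\le(1-e(p,A)^2)^{-1}g(x)$. The second assertion follows from Theorem 3.2.

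(iv) A linear projection has norm at most one for $\|\cdot\|_A$ exactly when its range and kernel are orthogonal for the inner product $\langle S\cdot,\cdot\rangle$. For $P_V$, this means $SV\subset V$. When $AV\subset V$, the latter inclusion is equivalent to $A^*V\subset V$. □

We close with three remarks.

(1) By Theorem 3.6, a span method can solve Problem (1.3) exactly, for all constraints satisfying (H1), if and only if $A$ is reductive. This determines how far the conclusion of [16, Theorem 3.3] can be recovered by such methods without the adjoint.

(2) Under (1.5) we have $1+\|J\|^2=\|S^{-1/2}AS^{-1/2}\|^2\le\kappa^2$. Theorem 3.5(i) and Example 1.1 then show that the worst-case ratio of the direction $Ay_n$ is exactly $\kappa^2$. For $\kappa=100$, the shift (3.2) lowers the ratio from $10^4$ to about $21.3$ with no additional product per iteration. By Theorem 3.3, no deterministic method with $N-2$ products has a better guarantee.

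(3) The upper bound in Theorem 3.2 uses $P_\Gamma$ in order to count products. Algorithms 3.1 and 3.2 access the constraints only through $T_1$, $T_2$ and $P_K$, and they reach the stated ratios in the limit. We claim no rate of convergence for them under (H1) alone.
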